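# Penalized wavelet estimation for irregularly spaced data: when is every stationary point a good estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet regression on an irregular design is often carried out by least squares with a SCAD, MCP or capped-$\ell_1$ penalty. The algorithms in use only deliver a stationary point of the criterion. We ask for which designs all stationary points are good estimators. The answer is governed by the doubling exponent $D$ of the design distribution, and the critical value is 2. If $D<2$ and each basis function is supported on at least a large multiple of $\log n$ observations, every stationary point satisfies the ideal oracle inequality, and near minimax rates over Besov bodies follow. This covers vanishing densities, singular distributions and designs for which restricted strong convexity fails. Both conditions are sharp. At $D=2$ there are Lipschitz design densities for which a signal made of one wavelet has a local minimizer with squared error almost $n^{-1/2}$. For a uniform random design with as many basis functions as observations, there are inconsistent local minimizers for every signal and every tuning.

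**Keywords** Wavelets · Nonparametric regression · Nonconvex penalties · Stationary points · Doubling measures · Oracle inequalities

## 1 Introduction

Penalized least squares extends wavelet thresholding to data that are not equispaced. Consider the model

$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where the $x_i$ are drawn independently from a distribution $\mu$ on $[0,1)$ and the $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the design. We measure the accuracy of an estimate $\hat f$ by

$$R_n(\hat f,f)=\frac1n\sum_{i=1}^n\big(\hat f(x_i)-f(x_i)\big)^2 .$$

Building on Antoniadis and Fan (2001), Amato et al. (2022) evaluate a wavelet basis at the design points, normalize the columns and apply a nonconvex penalty. They assume a continuous design density bounded away from zero. Their composite gradient and orthogonalizing EM (OEM) algorithms converge to stationary points, whereas their risk bounds concern a global minimizer or a stationary point close to the true coefficients. Does it matter which stationary point is found, and what feature of the design decides this?

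The general theory gives only a partial answer. Loh and Wainwright (2015) control all stationary points under restricted strong convexity, with a curvature that must dominate the concavity of the penalty. She (2016) treats fixed points of thresholding rules under a related condition. Zhang and Zhang (2012) and Feng and Zhang (2019) study global minimizers or suitably selected local solutions. On the negative side, Zhang et al. (2017) construct a special design matrix on which every separable penalty has a local minimizer with error of order $n^{-1/2}$.

For wavelets, stability in a weighted $L^2$ space is tied to Muckenhoupt's condition (Lemarié-Rieusset 1994), which also underlies the warped wavelets of Kerkyacharian and Picard (2004). The bound of Haris et al. (2018) concerns a convex criterion and has a constant that depends on the realized design. Other estimators, such as the design-adapted series of Kohler (2003), need no regularity of the design, but they say nothing about the criterion studied here.

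We show that no curvature condition is needed. What matters is how quickly the design mass of an interval can decrease with its length. If the decrease is at worst a power less than two, all stationary points are good. A quadratic decrease can already create bad local minimizers.

Section 2 sets up the estimator and the design conditions. Section 3 gives the oracle inequality, and Sect. 4 shows that its conditions are sharp. Section 5 contains a discussion. All proofs are in the Appendix.

## 2 Wavelet regression for irregular designs

### 2.1 Wavelet notation

We identify $[0,1)$ with the circle $\mathbb T$. A *cell* of level $j\ge0$ is an interval $I=[k2^{-j},(k+1)2^{-j})$. Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. We assume that both are continuous and supported in $[0,L]$ for an integer $L$, and that $\int\phi=1$ (Daubechies 1992).

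Let $\psi_I$ be the periodization of $2^{j/2}\psi(2^j\cdot-k)$. It vanishes outside the arc $I^*$ formed by $I$ and the next $L-1$ cells of the same level. The space $V_j$ spanned by the constants and the wavelets of level less than $j$ is also spanned by the periodizations of $\phi(2^j\cdot-k)$.

For $1\le p\le\infty$ and $s>1/p$, the Besov body $\mathcal B^s_p(M)$ consists of the functions $f=\beta_0+\sum_I\beta_I\psi_I$ such that

$$\Big(\sum_{|I|=2^{-j}}|\beta_I|^p\Big)^{1/p}\le M2^{-j(s+1/2-1/p)}\qquad\text{for all }j\ge 0.$$

We write $\langle g,h\rangle=\sum_i g(x_i)h(x_i)$, $\|g\|^2=\langle g,g\rangle$ and $\|g\|_Q^2=\sum_{x_i\in Q}g(x_i)^2$. The number of design points in $Q$ is $n_Q$.

### 2.2 Penalties and stationary points

A *dictionary* is a finite set $\Lambda$ of cells with $\|\psi_I\|>0$. Put $W_I=\psi_I/\|\psi_I\|$ and $f_\gamma=\gamma_0+\sum_{I\in\Lambda}\gamma_IW_I$. The criterion is

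$$F(\gamma)=\tfrac12\|Y-f_\gamma\|^2+\mathrm{Pen}(\gamma),\qquad \mathrm{Pen}(\gamma)=\sum_{I\in\Lambda}\rho(\gamma_I).$$

This is criterion (3.3) of Amato et al. (2022), with a free intercept in place of centering. Norms of $\gamma$, including the number $\|\gamma\|_0$ of nonzero entries, ignore the intercept.

The penalty $\rho$ is even and continuous, and it is concave and nondecreasing on $[0,\infty)$. We assume that $\rho(0)=0$, that $\rho'(0+)=\lambda$, and that its one-sided derivatives are at least $\lambda/2$ on $(0,\lambda/2]$. These assumptions hold for the Lasso, SCAD ($\tau>2$), MCP ($\tau>1$) and capped-$\ell_1$ ($\tau>1/2$). The last three are piecewise quadratic and constant on $[\tau\lambda,\infty)$, so they are bounded by $\tau\lambda^2$.

We call $\hat\gamma$ *stationary* if, with $\hat f=f_{\hat\gamma}$, we have $\langle Y-\hat f,1\rangle=0$ and each $\xi_I=\langle Y-\hat f,W_I\rangle$ lies between the one-sided derivatives of $\rho$ at $\hat\gamma_I$. Local minimizers are stationary. So are fixed points of the composite gradient, OEM and coordinate descent iterations for $F$. Stationarity implies

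$$|\xi_I|\le\lambda,\qquad 0\le\xi_I\hat\gamma_I\le\rho(\hat\gamma_I),\qquad \xi_I\hat\gamma_I\ge\tfrac\lambda2|\hat\gamma_I|\ \text{ if }|\hat\gamma_I|\le\tfrac\lambda2. \tag{2.1}$$

### 2.3 Designs and dictionaries

For $D\ge1$ and $c_0>0$, let $\mathcal M(D,c_0)$ be the class of distributions such that

$$\mu(Q)\ge c_0\Big(\frac{|Q|}{|I|}\Big)^{D}\mu(I)\qquad\text{for all arcs }Q\subset I\subset\mathbb T. \tag{2.2}$$

This is the doubling condition with exponent $D$ (Vol'berg and Konyagin 1988). Some examples follow.

- Densities bounded above and away from zero have $D=1$.
- A density proportional to $\operatorname{dist}(x,E)^\kappa$, where $\kappa>0$ and $E$ is a point or a self-similar Cantor set, has $D=1+\kappa$.
- Independent ternary digits with probabilities $(q,1-2q,q)$, $0<q<1/3$, give a singular distribution with $D=\log_3(1/q)$. Here $D<2$ when $q>1/9$.

We use two conditions on the dictionary, with constants $B\le B'$:

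$$n\mu(I)\ge B\log n\quad\text{for every }I\in\Lambda, \tag{2.3}$$

$$\Lambda\text{ contains every cell with }n\mu(I)\ge B'\log n. \tag{2.4}$$

They can be met without knowing $\mu$. By (A.1) and (A.2) below, it suffices to keep the cells that contain at least a large multiple of $\log n$ observations.

## 3 Doubling exponent below two

Our main result extends the ideal oracle inequality of Donoho and Johnstone (1994) to all stationary points.

**Proposition 1** *Let $D<2$ and $\mu\in\mathcal M(D,c_0)$. There are constants $A,B,C$, depending only on $D$, $c_0$ and the wavelet, such that the following holds with probability at least $1-C/n$. For every $f$, every dictionary satisfying (2.3), every $\lambda\ge A\sigma\sqrt{\log n}$ and every penalty of Sect. 2.2, every stationary point of $F$ satisfies*

$$R_n(\hat f,f)\le C\inf_\gamma\Big\{R_n(f_\gamma,f)+\frac{\lambda^2}{n}\big(\|\gamma\|_0+1\big)\Big\}. \tag{3.1}$$

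**Corollary 1** *Suppose in addition that (2.4) holds and that $\lambda=A\sigma\sqrt{\log n}$. On the same event, for all $s>1/p$ and all $f\in\mathcal B^s_p(M)$, every stationary point satisfies*

$$R_n(\hat f,f)\le C'\Big(\frac{\log n}{n}\Big)^{2s/(2s+1)},$$

*where $C'$ depends also on $s,p,M,\sigma$ and $B'$.*

This is the usual rate of thresholding on an equispaced grid. No initialization, side constraint or relation between $\tau$ and the design is required. Since the event does not depend on $\lambda$, $\rho$ or $\Lambda$, they may be chosen from the data within the stated limits.

The exponent 2 enters through Lemma 2 below. The values of a wavelet sum at the design points of a small cell $Q$ can affect the normalized coefficient of a larger cell $I$ with a factor

$$\frac{|Q|}{|I|}\Big(\frac{\mu(I)}{\mu(Q)}\Big)^{1/2}\le C\Big(\frac{|Q|}{|I|}\Big)^{1-D/2}.$$

This bound decays across scales exactly when $D<2$. Decay alone is not enough, because many cells $Q$ may contribute and a flat penalty puts no restraint on large coefficients. The proof counts these cells by the large coefficients that have no finer large coefficient overlapping them. Each such coefficient must be visible in the fitted values.

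**Remark 1** Proposition 1 does not follow from restricted strong convexity. Take $\kappa<1$ and $\alpha>1-\kappa$ in Lemma 4. Then $D<2$, but there is a vector $v$ with $\|v\|_0=o(n/\log n)$ for which $\|f_v\|^2/\|v\|_2^2$ tends to zero polynomially in $n$. Hence the inequality $\|f_u\|^2\ge a_1\|u\|_2^2-a_2n^{-1}\log n\,\|u\|_1^2$ fails for all fixed $a_1,a_2>0$.

## 4 Sharpness of the conditions

In Propositions 2 and 3, $\rho$ is the SCAD, MCP or capped-$\ell_1$ penalty with a fixed $\tau$.

### 4.1 The critical exponent

The classes $\mathcal M(D,c_0)$ increase with $D$, so it suffices to consider $D=2$. Let $\psi_{\mathbb T}$ denote the wavelet of level zero.

**Proposition 2** *For each $0<\alpha<1$ there are $c_0>0$ and $\mu\in\mathcal M(2,c_0)$, with a Lipschitz density that is positive almost everywhere, such that the following holds. Fix any sufficiently large $A$ and $B$ and any $B'\ge B$. Let $\lambda=A\sigma\sqrt{\log n}$ and let $\Lambda$ satisfy (2.3) and (2.4). Then there are $c>0$ and $a_n\to0$ such that, for $f=a_n\psi_{\mathbb T}$ and with probability tending to one, $F$ has a local minimizer with*

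$$R_n(\hat f,f)\ge c\Big(\frac{\log n}{n}\Big)^{1-\alpha/2}.$$

For this signal the right side of (3.1) is $\mathcal O(\log n/n)$. The signal also belongs to any given Besov body for large $n$. Taking $\alpha$ near 1 shows that Corollary 1 fails at $D=2$ for every $s>\max(1/2,1/p)$.

**Remark 2** For every $D>2$, Proposition 1 fails for the Lasso too. In the example given in the Appendix, the bad solution is the constant fit, which is a usual starting point of the iterations. It is stationary for all the penalties of Sect. 2.2. The mechanism is the large signal bias studied by Bellec (2018).

### 4.2 The number of basis functions

Amato et al. (2022) allow the number $K$ of basis functions to be of order $n$. Condition (2.3) excludes this, and the next result shows that it must.

**Proposition 3** *Let $\mu$ be uniform, let $K=2^J\to\infty$, and let $\Lambda$ consist of all cells of level less than $J$ with $\|\psi_I\|>0$. There are constants $c,C_1>0$, depending only on the wavelet, with the following property. If $ne^{-C_1n/K}\to\infty$, then with probability tending to one, for every $f$ and every $\lambda>0$, $F$ has a local minimizer with*

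$$R_n(\hat f,f)\ge c\,\sigma^2e^{-C_1n/K}.$$

If $K\ge n/(a\log n)$ with $a$ small, this error is at least $c\sigma^2n^{-C_1a}$. The order $\log n$ in (2.3) is therefore exact, and the constant $B$ cannot be taken small. If $K$ is at least of order $n$, some local minimizers are inconsistent.

## 5 Conclusions and discussion

Over the classes (2.2), the oracle inequality holds for all stationary points if and only if $D<2$. In that range the choice among stationary points affects the risk bound only through its constant, provided wavelets supported on too few observations are removed.

Some limits should be stated. The constants $A$ and $B$ depend on $(D,c_0)$ and have not been optimized. The loss is measured at the design points. The threshold concerns classes of designs, and we do not claim that every individual design with exponent at least 2 is bad. Propositions 2 and 3 produce bad local minimizers, but do not show that a given algorithm reaches them. We have not treated the Lasso at $D=2$, or robust loss functions.

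## Appendix: Technical proofs

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $D$, $c_0$ and the wavelet. Lemmas 1 and 2 hold for every $D$.

### A.1 Preliminaries

Put $\nu=n\mu$. By (2.2), two arcs of comparable length, at a distance at most comparable to that length, have comparable masses. Each half of a cell carries at least a fraction $c_02^{-D}$ of its mass, hence at most a fraction $\omega=1-c_02^{-D}<1$. So $\mu(Q)\le\omega^l\mu(I)$ when $Q$ is a subcell $l$ levels below $I$. In particular, the cells with $\nu(Q)\ge1$ have level at most $C\log n$, and there are at most $Cn\log n$ of them.

Chernoff's inequality gives $\mathbb P\{n_Q\notin[\nu(Q)/2,2\nu(Q)]\}\le2e^{-\nu(Q)/8}$. Hence, with probability at least $1-C/n$,

$$\nu(Q)/2\le n_Q\le2\nu(Q)\quad\text{for all cells with }\nu(Q)\ge24\log n. \tag{A.1}$$

Applying this to the smallest ancestor with $\nu\ge24\log n$ gives

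$$n_Q\le2\nu(Q)+C\log n\quad\text{for all cells}. \tag{A.2}$$

For a partition $\mathcal P$ of $\mathbb T$ into $k$ cells, consider the functions that agree with an element of $V_j$ on each $Q\in\mathcal P$, where $j$ is the level of $Q$. Their values at the design points form a subspace of $\mathbb R^n$ of dimension at most $Lk$. Let $\Pi_{\mathcal P}$ be the orthogonal projection onto it.

There are at most $4^k$ such partitions, a count familiar from dyadic CART (Donoho 1997), and $\mathbb P(\chi^2_d>t)\le2^{d/2}e^{-t/4}$. Union bounds, conditionally on the design, show that with probability at least $1-C/n$,

$$\|\Pi_{\mathcal P}\epsilon\|^2\le C\sigma^2(|\mathcal P|+\log n),\qquad |\langle\epsilon,\psi_I\rangle|\le\sigma\sqrt{6\log n}\,\|\psi_I\| \tag{A.3}$$

for all $\mathcal P$ and all $I$ with $\nu(I)\ge1$. In Sects. A.1–A.3 we work on the event where (A.1)–(A.3) hold, and we assume (2.3) with $B$ sufficiently large.

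**Lemma 1** *There is a constant $B_0\ge 24$ such that:*

*(i) if $Q$ is a cell of level $j$ with $\nu(Q)\ge B_0\log n$, then $\nu(Q)\sup_Qg^2\le C\|g\|_Q^2$ for all $g\in V_j$;*

*(ii) $n_{I^*}\le C\nu(I)$ and $\|\psi_I\|^2\asymp\nu(I)/|I|$ for all $I\in\Lambda$;*

*(iii) $\|\sum_{I\in\Lambda}u_IW_I\|^2\le C\|u\|_\infty\|u\|_1$ for all $u$.*

*Proof* (i) After rescaling $Q$ to $[0,1)$, the function $g$ lies in the span of $\phi(\cdot+k)$, $0\le k<L$. The unit sphere of this space in the supremum norm is compact, hence equicontinuous. So there is a fixed $m_0$ such that $|g|\ge\frac12\sup_Q|g|$ on some subcell $Q'$ lying $m_0$ levels below $Q$. Since $\nu(Q')\ge c_02^{-m_0D}\nu(Q)$, (A.1) applies to $Q'$ when $B_0$ is large.

(ii) The cells of $I^*$ and their halves have mass comparable to $\mu(I)$. The upper bounds follow from (A.1) and $\psi_I^2\le C/|I|$. Since $\int\psi_I^2=1$, we have $\sup\psi_I^2\ge1/(L|I|)$ on one of these halves, and (i) gives the lower bound.

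(iii) By (ii), $\sup|W_{I'}|\le C\nu(I')^{-1/2}$. Fix $I$ and $l\ge0$. At most $2L$ cells $I'$ with $|I'|=2^l|I|$ have $I'^*\cap I^*\ne\emptyset$. Each has mass comparable to that of the ancestor of $I$ of the same length. Therefore

$$|\langle W_I,W_{I'}\rangle|\le\|W_{I'}\|_{I^*}\le C\big(\nu(I)/\nu(I')\big)^{1/2}\le C\omega^{l/2}.$$

Expand the square and sum first over the coarser cell of each pair. ∎

Let $\Gamma\subset\Lambda$. Call $I\in\Gamma$ *terminal* if there is no $I'\in\Gamma$ with $|I'|<|I|$ and $I'^*\cap I^*\ne\emptyset$. Let $z$ be the number of terminal cells and $Z$ the set of their left endpoints.

Call a cell *split* if, for some $I\in\Gamma$, it contains one of the cells of length $|I|$ that form $I^*$. There are finitely many split cells, and their ancestors are split. The maximal cells that are not split therefore form a finite partition $\mathcal P$. If $\Gamma=\emptyset$, then $\mathcal P=\{\mathbb T\}$. Otherwise $\mathcal P$ has four properties.

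(a) If $Q\in\mathcal P$ meets $I^*$ for some $I\in\Gamma$, then $Q\subset I^*$ and $|Q|<|I|$. Indeed, two cells that meet are nested, and $Q$ is not split.

(b) If $I$ is terminal, every $Q\in\mathcal P$ inside $I^*$ has length $|I|/2$. A split cell of that length inside $I^*$ would contradict terminality.

(c) Every $Q\in\mathcal P$ has $\nu(Q)\ge B_0\log n$. Its parent contains a cell of $I_1^*$ of length $|I_1|$ for some $I_1\in\Gamma$, so $\nu(Q)\ge c\nu(I_1)\ge cB\log n$.

(d) Every $Q\in\mathcal P$ is within distance $C|Q|$ of $Z$. Starting from the cell $I_1$ in (c), choose strictly shorter cells $I_2,I_3,\dots$ of $\Gamma$ with $I_k^*\cap I_{k+1}^*\neq\emptyset$, until a terminal cell is reached. The arcs $I_k^*$ have total length at most $2L|I_1|\le4L|Q|$.

**Lemma 2** *Let $h=u_0+\sum_{I\in\Gamma}u_IW_I$. Then*

$$|u_I|\le C\sum_{Q\in\mathcal P,\ Q\subset I^*}\frac{|Q|}{|I|}\Big(\frac{\mu(I)}{\mu(Q)}\Big)^{1/2}\|h\|_Q\qquad(I\in\Gamma), \tag{A.4}$$

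$$\sum_{I\text{ terminal}}u_I^2\le C\|h\|^2, \tag{A.5}$$

$$|\langle\epsilon,h\rangle|\le C\sigma\sqrt{(z+1)\log n}\;\|h\|. \tag{A.6}$$

*Proof* By orthonormality in $L^2(dx)$ and Lemma 1(ii),

$$|u_I|=\|\psi_I\|\,\Big|\int h\psi_I\Big|\le C\nu(I)^{1/2}|I|^{-1}\int_{I^*}|h|.$$

By (a), on each $Q\in\mathcal P$ of level $j$ the function $h$ agrees with an element of $V_j$. By (c) and Lemma 1(i), $\int_Q|h|\le C|Q|\nu(Q)^{-1/2}\|h\|_Q$. This proves (A.4).

If $I$ is terminal, (b) and (A.4) give $|u_I|\le C\|h\|_{I^*}$. Terminal cells whose arcs meet have the same level, so no point lies in more than $L$ of these arcs. This proves (A.5).

By (d), $\mathcal P$ has at most $C(z+1)$ cells of each level. By (c), it has at most $C\log n$ levels. Since $|\langle\epsilon,h\rangle|\le\|\Pi_{\mathcal P}\epsilon\|\,\|h\|$, (A.6) follows from (A.3). ∎

### A.2 The oracle inequality

**Lemma 3** *Let $D<2$. For every $\eta>0$ there is a constant $C_\eta$ such that, for all $S\subset\Gamma\subset\Lambda$ and all $h$ as in Lemma 2,*

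$$\Big(\sum_{I\in S}|u_I|\Big)^2\le\big(C_\eta|S|+\eta z\big)\|h\|^2 .$$

*Proof* Put $\delta=1-D/2>0$. For $Q\in\mathcal P$ let

$$a_Q=\sum_{I\in S:\ Q\subset I^*}\big(|Q|/|I|\big)^\delta .$$

By (a), only cells longer than $Q$ contribute, and at most $L$ of each level do. Hence $a_Q\le C$. Apply (2.2) to $Q\subset I^*$ in (A.4), sum over $S$ and use the Cauchy–Schwarz inequality. This gives

$$\Big(\sum_{I\in S}|u_I|\Big)^2\le C\|h\|^2\sum_Qa_Q^2\le C\|h\|^2\sum_Qa_Q=C\|h\|^2\sum_{l\ge1}2^{-l\delta}t_l, \tag{A.7}$$

where $t_l$ counts the pairs $(I,Q)\in S\times\mathcal P$ with $Q\subset I^*$ and $|Q|=2^{-l}|I|$. Clearly $t_l\le L2^l|S|$. We claim that also

$$t_l\le C(|S|+lz). \tag{A.8}$$

Call a cell *marked* if it contains a point of $Z$, and *branching* if both its halves are marked. There are at most $z$ branching cells. For a cell $I'$, let $b_l(I')$ count its branching subcells at depths $0,\dots,l-1$. Then $I'$ has at most $1+b_l(I')$ marked subcells at depth $l$. Each branching cell is counted for at most $l$ cells $I'$, so $\sum_{I'}b_l(I')\le lz$.

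Let $(I,Q)$ be a pair counted by $t_l$. By (d), there is a marked cell $Q'$ of length $|Q|$ within distance $C|Q|$ of $Q$. Each $Q'$ arises from at most $C$ cells $Q$. The ancestor $I'$ of $Q'$ of length $|I|$ is within distance $C|I|$ of $I$, a relation that we write $I'\sim I$. Every cell is related to at most $C$ others. Thus

$$t_l\le C\sum_{I\in S}\sum_{I'\sim I}\big(1+b_l(I')\big)\le C(|S|+lz),$$

which is (A.8).

In (A.7), use the first bound on $t_l$ for $l\le m$ and (A.8) for $l>m$. The coefficient of $z$ is then $C\sum_{l>m}l2^{-l\delta}$, which is at most $\eta$ for large $m$. ∎

**Proof of Proposition 1** Let $\hat\gamma$ be stationary, and fix $\gamma$ with support $S\subset\Lambda$. Put

$$u=\hat\gamma-\gamma,\qquad g=f_u,\qquad b=f-f_\gamma,\qquad R=\{I\in\Lambda\setminus S:|\hat\gamma_I|\le\lambda/2\}.$$

Take $\Gamma=\Lambda\setminus R$, $h=g-\sum_{I\in R}u_IW_I$ and $\Theta=\|g\|^2+\lambda\|u_R\|_1$. Lemma 1(iii) gives $\|h\|^2\le C\Theta$. Every terminal cell outside $S$ has $|u_I|>\lambda/2$, so (A.5) gives

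$$\lambda^2z\le\lambda^2|S|+C\Theta. \tag{A.9}$$

The residual is $\epsilon+b-g$, and $u_I=\hat\gamma_I$ outside $S$. By (2.1),

$$\langle\epsilon+b-g,g\rangle=\sum_I\xi_Iu_I\ge\tfrac\lambda2\|u_R\|_1-\lambda\|u_S\|_1 .$$

If $A\ge4\sqrt6$, then (A.3) gives $|\langle\epsilon,g-h\rangle|\le\frac\lambda4\|u_R\|_1$. Combining these bounds with Lemma 3 and (A.6),

$$\begin{aligned}\tfrac14\Theta&\le\lambda\|u_S\|_1+\langle\epsilon,h\rangle+\|b\|\,\|g\|\\&\le C\sqrt\Theta\,\Big\{\lambda\sqrt{C_\eta|S|+\eta z}+A^{-1}\lambda\sqrt{z+1}+\|b\|\Big\}.\end{aligned}$$

Squaring and using (A.9), we obtain

$$\Theta\le C'_\eta\big\{\lambda^2(|S|+1)+\|b\|^2\big\}+C(\eta+A^{-2})\Theta,$$

where $C$ depends on neither $\eta$ nor $A$. Choose $\eta$ and $A$ so that $C(\eta+A^{-2})\le1/2$. The result follows from $\|\hat f-f\|^2\le2\Theta+2\|b\|^2$. ∎

**Proof of Corollary 1** Here constants may depend on all the parameters in the statement. We may assume $p<\infty$, since $\mathcal B^s_\infty(M)\subset\mathcal B^s_p(M)$ for all $p$. We use a standard level-dependent selection, in the spirit of Birgé and Massart (2000).

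Let $k=2^{j_0}$ and $\eta=(s-1/p)/2$. Let $S$ consist of all cells of level less than $j_0$, together with the cells of level $j\ge j_0$ for which

$$2^{j/2}|\beta_I|>Mk^{-s}2^{-\eta(j-j_0)}.$$

By Markov's inequality, at most $k2^{-p\eta(j-j_0)}$ cells are selected at level $j\ge j_0$. Hence $|S|\le Ck$. The sum of the terms outside $S$ is bounded uniformly by $Ck^{-s}$.

Since $2^{j/2}|\beta_I|\le M2^{-2\eta j}$, the sum of the terms in $S\setminus\Lambda$ is bounded uniformly by $C$. By (2.4) and (A.2), it vanishes at all but $Ck\log n$ design points. Keeping the constant and the terms in $S\cap\Lambda$ thus bounds the right side of (3.1) by $C(k^{-2s}+k\log n/n)$. Take $k\asymp(n/\log n)^{1/(2s+1)}$. ∎

### A.3 The critical exponent

Fix a closed arc $H$ of positive length on which $\psi_{\mathbb T}>0$. For $0<\alpha<1$, construct a Cantor set $E$ in the interior of $H$ by repeatedly keeping the two end pieces, of relative length $2^{-1/\alpha}$, of each interval. We use two elementary properties of $E$:

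- it meets $\asymp2^{j\alpha}$ cells of level $j$;
- every arc $Q$ contains a subarc of length $c|Q|$ at distance at least $c|Q|$ from $E$.

Write $d_E(x)=\operatorname{dist}(x,E)$. For $\kappa>0$ and $0<\theta\le1$, let $\mu$ have density proportional to

$$\big(\theta+\operatorname{dist}(x,H)\big)\,d_E(x)^\kappa .$$

In this subsection constants may also depend on $E$, $H$, $\kappa$, $\theta$ and $B'$. The second property gives, for every arc $Q$,

$$\mu(Q)\asymp|Q|\,r_Q^\kappa,\qquad r_Q=|Q|+\operatorname{dist}(Q,E). \tag{A.10}$$

If $Q\subset I$, then $r_Q/r_I\ge|Q|/|I|$. Hence $\mu\in\mathcal M(1+\kappa,c_0)$ for some $c_0>0$.

Let $K=2^J$ be the largest power of two with $c_0nK^{-1-\kappa}\ge B'\log n$. Every cell of level at most $J$ then has $\nu\ge B'\log n$.

**Lemma 4** *Suppose that $\Lambda$ contains all cells of level less than $J$. There is a constant $C_*$, independent of $\theta$ and $B'$, such that the following holds with probability tending to one. We have $n/C_*\le\|\psi_{\mathbb T}\|^2\le C_*n$, and there is a coefficient vector $v$ with*

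$$v_{\mathbb T}=1,\qquad\|v\|_0\le C_*K^\alpha,\qquad\|f_v\|^2\le C_*\theta K^{1-\alpha-\kappa}.$$

*Proof* All constants in this proof are independent of $\theta$ and $B'$. The normalizing constant of the density is bounded above and below. So is $\int\psi_{\mathbb T}^2\,d\mu$, because $\psi_{\mathbb T}$ has integral zero and is therefore negative on an open set outside $H$. The law of large numbers gives the first claim.

Let $G\in V_J$ be the sum of the periodizations of $\phi(K\cdot-k)$ over the $k$ for which $[k/K,(k+1)/K)$ meets $E$. It is bounded by a constant. It is supported on at most $CK^\alpha$ cells of level $J$, on which $d_E\le L/K$. For large $n$ these cells lie in $H$, so each has mass at most $C\theta K^{-1-\kappa}$. By (A.1),

$$\|G\|^2\le C\theta nK^{\alpha-1-\kappa}.$$

At each level $j<J$, at most $C2^{j\alpha}$ wavelets meet the support of $G$. So $G$ has at most $CK^\alpha$ nonzero wavelet coefficients.

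Finally, $\int\phi=1$ and $\psi_{\mathbb T}$ is uniformly continuous and positive on $H$. Hence $\int G\psi_{\mathbb T}\ge cK^{\alpha-1}$ for large $n$, and the coefficient of $W_{\mathbb T}$ in $G$ is at least $c\sqrt nK^{\alpha-1}$. Dividing $G$ by this coefficient gives $f_v$. ∎

Since $K\asymp(n/\log n)^{1/(1+\kappa)}$ and $\|v\|_2\ge1$, this also proves Remark 1.

**Proof of Proposition 2** Take $\kappa=1$. The density is Lipschitz and vanishes only on the null set $E$, and $K\asymp(n/\log n)^{1/2}$. The value of $\theta$ is fixed below in terms of $\tau$ and $C_*$ only. The constants $A$ and $B$ are then taken large. Put $a_n=\theta^{-1/2}\lambda K^\alpha/\sqrt n$, which tends to zero. Then $f=tW_{\mathbb T}$ with $t=a_n\|\psi_{\mathbb T}\|$.

*Step 1: a noise bound.* We need a form of the null consistency property of Zhang and Zhang (2012). For every coefficient vector $u$,

$$|\langle\epsilon,f_u\rangle|\le\tfrac14X,\qquad X=\|f_u\|^2+\mathrm{Pen}(u)+\lambda^2. \tag{A.11}$$

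To prove it, let $\Gamma=\{I:|u_I|>\lambda/2\}$ and $R=\Lambda\setminus\Gamma$, and let $h$ be as in Lemma 2. Since $\rho(x)\ge\frac\lambda2\min(|x|,\frac\lambda2)$, we have $\lambda^2|\Gamma|+\lambda\|u_R\|_1\le4X$. Lemma 1(iii) gives $\|h\|^2\le CX$. Now (A.6) and (A.3) give $|\langle\epsilon,f_u\rangle|\le CX/A$, with $C$ depending only on $\mu$ and the wavelet. This proves (A.11) for large $A$.

*Step 2: a local minimizer that omits $W_{\mathbb T}$.* By (A.4) with $\Gamma=\Lambda$, the columns and the constant vector are linearly independent. Thus $F$ has a minimizer $\hat\gamma$ on the hyperplane $\gamma_{\mathbb T}=0$. Put $g=f-\hat f$.

The coefficient vector of $f-tf_v$ lies in this hyperplane. Comparing it with $\hat\gamma$ gives

$$\tfrac12\|g\|^2+\langle\epsilon,g\rangle+\mathrm{Pen}(\hat\gamma)\le\tfrac12t^2\|f_v\|^2+\langle\epsilon,tf_v\rangle+\tau\lambda^2\|v\|_0 .$$

The coefficient vectors of $g$ and $tf_v$ have penalties at most $\mathrm{Pen}(\hat\gamma)+\tau\lambda^2$ and $\tau\lambda^2\|v\|_0$, respectively. So (A.11) yields

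$$\|g\|^2+\mathrm{Pen}(\hat\gamma)+\lambda^2\le C_\tau\big(t^2\|f_v\|^2+\lambda^2\|v\|_0\big),$$

where $C_\tau$ denotes a constant depending only on $\tau$.

The stationarity conditions hold for the intercept and for all $I\ne\mathbb T$. Hence

$$t\xi_{\mathbb T}=\langle\epsilon+g,\,g+\hat f\rangle=\|g\|^2+\langle\epsilon,g\rangle+\sum_{I\ne\mathbb T}\xi_I\hat\gamma_I .$$

By (2.1), the last sum lies between $0$ and $\mathrm{Pen}(\hat\gamma)$. Using (A.11) again, and then Lemma 4,

$$|\xi_{\mathbb T}|\le C_\tau\Big(t\|f_v\|^2+\frac{\lambda^2\|v\|_0}{t}\Big)\le2C_\tau C_*^{3/2}\theta^{1/2}\lambda .$$

Fix $\theta$ so that the right side is at most $\lambda/2$.

If $\gamma$ is in the hyperplane and near $\hat\gamma$, then $|\langle Y-f_\gamma,W_{\mathbb T}\rangle|\le3\lambda/4$. Changing its coordinate $\gamma_{\mathbb T}$ from $0$ to $x$ increases $F$ by at least $\rho(x)-3\lambda|x|/4$, which is nonnegative for small $x$. Since $F(\gamma)\ge F(\hat\gamma)$, the point $\hat\gamma$ is an unconstrained local minimizer.

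*Step 3: its error.* The coefficient of $W_{\mathbb T}$ in $g$ is $t$. Inequality (A.4) with $\Gamma=\Lambda$, followed by (A.10), gives

$$t^2\le C\|g\|^2\sum_{Q\in\mathcal P}\frac{|Q|^2}{\mu(Q)}\le C\|g\|^2\sum_{Q\in\mathcal P}\frac{|Q|}{r_Q}.$$

By (c), $r_Q^2\ge c\mu(Q)\ge c\log n/n$, so $r_Q\ge c/K$. Also $r_Q\ge d_E$ on $Q$. The set $\{d_E\le2^{-j}\}$ has length at most $C2^{-j(1-\alpha)}$. The last sum is therefore at most

$$C\int\frac{dx}{K^{-1}+d_E(x)}\le C\sum_{j=0}^J2^{j\alpha}\le CK^\alpha .$$

Thus $R_n(\hat f,f)\ge c\lambda^2K^\alpha/n$, which is the stated bound. ∎

**Proof of Remark 2** Take $\kappa=D-1>1$ and $\theta=1$. Choose $\alpha$ so that $\zeta=\alpha+\kappa-1>1$, and let $\Lambda$ consist of the cells of level less than $J$. Let $g$ have the least norm $\|\cdot\|$ among the $f_u$ with $u_{\mathbb T}=1$. By linear independence and Lemma 4, $0<\|g\|^2\le CK^{-\zeta}$. Moreover $\langle g,W_{\mathbb T}\rangle=\|g\|^2$, and $g$ is orthogonal to the constants and to all other columns.

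Take $f=\lambda g/(2\|g\|^2)$. This signal depends on the design, which Proposition 1 allows. At the constant fit $\hat f=\bar Y=\bar\epsilon$, (A.3) gives $|\xi_I|\le\lambda/2+C\sigma\sqrt{\log n}<\lambda$ for large $A$. The constant fit is therefore stationary, and it minimizes the Lasso criterion. Its error is at least $\|f\|^2/n\ge c\lambda^2K^\zeta/n$, while the right side of (3.1) is at most $C\lambda^2K/n$. ∎

### A.4 Too many basis functions

**Proof of Proposition 3** Since $\psi$ is nonzero on some open interval, there are integers $m\ge1$ and $k_0$ such that $\psi(2^m\cdot-k_0)$ is supported in that interval. Both functions are then nonzero on an interval $U$ with $0<|U|\le1$.

Put $j=J-1-m$ and $\Delta=L2^{-j}$. Let $\Omega=\bigcup_k2^{-j}(U+k)$ modulo 1, a set of length $|U|$. For large $J$ and each $x\in\Omega$, one wavelet of level $j$ and one of level $J-1$ are nonzero at $x$. Both vanish at distance more than $\Delta$ from $x$.

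Call $x_i$ *isolated* if $x_i\in\Omega$ and no other design point is within distance $\Delta$ of it. The two columns attached to an isolated point both equal the $i$th unit vector, up to sign. Distinct isolated points give disjoint pairs of columns.

Let $\tilde F$ be obtained from $F$ by replacing the penalty on each of these columns by the constant $\max\rho$. It is nonnegative, and it is quadratic on each of finitely many closed polyhedra covering the space. A quadratic function bounded below on a nonempty closed polyhedron attains its infimum there (Frank and Wolfe 1956). So $\tilde F$ has a global minimizer.

Within each pair, we can move the two coefficients without changing the fitted values until both exceed $\tau\lambda$ in absolute value. The resulting point still minimizes $\tilde F$, and $F=\tilde F$ near it. It is therefore a local minimizer of $F$. Its residual vanishes at every isolated point, so

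$$\|\hat f-f\|^2\ge\sum_{x_i\text{ isolated}}\epsilon_i^2 . \tag{A.12}$$

Let $N$ be the number of isolated points. For large $J$,

$$\mathbb EN=n|U|(1-2\Delta)^{n-1}\ge n|U|e^{-C_1n/K},\qquad C_1=L2^{m+3}.$$

Two isolated points are at a distance in $(\Delta,2\Delta]$ or at a distance greater than $2\Delta$. Hence

$$\mathbb E\,N(N-1)\le2n^2\Delta(1-3\Delta)^{n-2}+n^2|U|^2(1-4\Delta)^{n-2}.$$

The first term is at most $C\,\mathbb EN$, because $1-3\Delta\le(1-\Delta)(1-2\Delta)$ and $n\Delta(1-\Delta)^{n-2}$ is bounded. The second is at most $(1-2\Delta)^{-2}(\mathbb EN)^2$. Since $\Delta\to0$ and $\mathbb EN\to\infty$, Chebyshev's inequality gives $N/\mathbb EN\to1$ in probability. Given the design, the right side of (A.12) is distributed as $\sigma^2\chi^2_N$, and the result follows. ∎
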